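\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[hmargin=1in,top=1in,bottom=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\HS}{\mathrm{HS}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\newtheorem{Th}{Theorem}[section]
\newtheorem{proposition}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[Th]{Remark}

\title[Spearman Spectra under Arbitrary Volatility]{The largest eigenvalue of high-dimensional Spearman correlation matrices under arbitrary volatility}
\author{Claude}
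\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 62H20, 62G10}
\keywords{Spearman correlation matrices, stochastic volatility, least favorable distribution, Tracy--Widom law}

\begin{document}

\begin{abstract}
We determine how large volatility alone can make the top eigenvalue of a Spearman correlation matrix. We consider $T$ observations in $\R^N$ whose signs are fair coin tosses independent of their absolute values. The absolute values may have arbitrary tails and arbitrary dependence across coordinates and time. In the regime $N/T\to q\in(0,\infty)$, we prove that the largest eigenvalue is asymptotically stochastically dominated by an explicit edge plus a Tracy--Widom fluctuation of order $T^{-2/3}$, uniformly over all such laws. The bound is attained by the binary-spin model of Bouchaud, Bousseyroux, Espana and Smerlak. This gives an optimal noise threshold that requires no volatility model. The proof combines an exact Helmert representation of the ranks, a finite-sample trace inequality, and an averaging argument for covariance matrices. As a complement, we answer a question of the same authors: exact beta-copula scale mixtures exist if and only if $\alpha\ge1/2$.
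\end{abstract}

\maketitle

\section{Introduction}

A basic use of random matrix theory is to decide which eigenvalues of an empirical correlation matrix can be attributed to noise \cite{LCBP}. With $N$ variables, $T$ observations and $N/T\to q$, the usual threshold is the Mar\v{c}enko--Pastur edge $(1+\sqrt q)^2$. It is calibrated on independent variables, and it fails for uncorrelated variables whose amplitudes fluctuate together. For Pearson matrices no finite threshold can replace it, since multivariate Student data already produce an unbounded limiting spectrum \cite{BBP}.

Ranks are a natural remedy. For independent coordinates, the Spearman matrix obeys the Mar\v{c}enko--Pastur law \cite{BZ} and its largest eigenvalue has Tracy--Widom fluctuations \cite{Bao}; the bulk for dependent coordinates is studied in \cite{WW}. However, Bouchaud, Bousseyroux, Espana and Smerlak \cite{BBES} showed that ranks remain sensitive to volatility. For i.i.d.\ scale mixtures $x_t=\sigma_t\xi_t$, they obtained a compactly supported limiting spectrum that depends on the distribution of the data. One of their solvable examples is the \emph{binary-spin model}, where $\xi_t$ is a vector of random signs. Their results concern the bulk and do not bound the largest eigenvalue.

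In financial data, volatility is neither i.i.d.\ in time nor equal across assets. It has long memory, sector components and structural breaks. One would therefore like a threshold that is valid whatever the volatility does. We find the optimal one. Theorem \ref{thm:main} states that, among all laws with independent symmetric signs, the binary-spin model is least favorable, both for the location of the largest eigenvalue and for its fluctuations:
\[
\sup_{\P}\ \P\Bigl(\lambda_1(R_N)>E_+(N/T)+\gamma(q)\,r\,T^{-2/3}\Bigr)\longrightarrow 1-F_1(r),\qquad r\in\R .
\]
Here $E_+$ and $\gamma$ are explicit, and $F_1$ is the distribution function of the real Tracy--Widom law. No moment, stationarity or mixing condition is imposed.

Tracy--Widom limits are known for covariance matrices with general population \cite{LS,KY,FJ}, for Gram matrices with a variance profile \cite{DY}, and under concentration of quadratic forms \cite{CL,QF}. These theorems describe a given model near its own edge, under regularity assumptions. Our problem is extremal: the profile is arbitrary, its edge is unknown, and no regularity is available. The closest extremal results we know are the moment comparisons of \cite{BvH,BrvH}, which concern matrices with independent entries and give tail bounds. The idea of dominating all moments by those of a homogeneous model comes from these works. It is not sufficient here, because ranks have dependent entries and because moment bounds do not give the sharp limiting probability. Our main additional step is to enlarge the matrix so that all its rows interact equally with the resolvent at the edge. The row covariances can then be averaged, two at a time, at negligible cost.

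Section \ref{sec:model} defines the model and states the main theorem. Section \ref{sec:beta} returns to scale mixtures and settles the beta-copula question of \cite{BBES}. Section \ref{sec:iso} states a more general theorem for rows with isospectral covariances, and Section \ref{sec:proof} proves both theorems. Shorter proofs and the results quoted from the literature are in the Appendix.

\section{Volatility Model and Main Result}\label{sec:model}

\subsection{Volatility Model}

Let $N=N(T)$, and let $\mathcal P_T$ be the set of laws of real arrays $(x_{t,n})_{1\le t\le T,\,1\le n\le N}$ such that:
\begin{enumerate}
\item[(i)] the signs of the $x_{t,n}$ are i.i.d.\ Rademacher variables, independent of the array $(|x_{t,n}|)$,
\item[(ii)] for each $n$, the numbers $|x_{1,n}|,\dots,|x_{T,n}|$ are almost surely positive and distinct.
\end{enumerate}
Condition (i) holds whenever $x_{t,n}=\sigma_{t,n}\xi_{t,n}$, where the $\xi_{t,n}$ are independent, symmetric and nonzero, and the positive field $(\sigma_{t,n})$ is any function of $(|\xi_{t,n}|)$ and of independent randomness. This includes the scale mixtures of \cite{BBES}, exogenous multivariate stochastic volatility, and GARCH models driven by the squared returns of all assets. It excludes the leverage effect, in which volatility reacts to past signs. The binary-spin model is the case $|x_{t,n}|=\sigma_t$, with $\sigma_t$ i.i.d.\ and continuously distributed.

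\subsection{Spearman Correlation Matrix}

With $Q_{n,t}$ the rank of $x_{t,n}$ in the $n$-th coordinate, the Spearman matrix is
\[
R_N=ZZ^\top,\qquad Z_{n,t}=\sqrt{\frac{3}{T(T^2-1)}}\,\bigl(2Q_{n,t}-T-1\bigr).
\]
We write $\lambda_1(A)$ for the largest eigenvalue of a symmetric matrix $A$. Our starting point is that, given the absolute values, the ranks are exactly linear in the signs.

\begin{lem}\label{lem:helmert}
Let $D=\diag(d_1,\dots,d_T)$ with $d_j=3j(j-1)/(T^2-1)$. Under {\rm(i)--(ii)}, the $n$-th row of $Z$, written as a column, is
\[
y_n=T^{-1/2}O_nD^{1/2}\eps_n .
\]
The matrix $O_n$ is orthogonal and depends only on the ordering of $|x_{1,n}|,\dots,|x_{T,n}|$. The vectors $\eps_n$ are i.i.d., uniform on $\{-1,1\}^T$, and independent of the absolute values.
\end{lem}

\begin{proof}
Fix $n$, list the times as $t_1,\dots,t_T$ by increasing absolute value, and let $\eps_{n,j}=\sign x_{t_j,n}$. The sign of $x_{t_i,n}-x_{t_j,n}$ is $\eps_{n,i}$ if $i>j$ and $-\eps_{n,j}$ if $i<j$. Summing over $j\neq i$ gives
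\[
2Q_{n,t_i}-T-1=(i-1)\eps_{n,i}-\sum_{j>i}\eps_{n,j}=\sum_{j=1}^Th_j(i)\,\eps_{n,j},
\]
where $h_j=(-1,\dots,-1,j-1,0,\dots,0)^\top$ has its entry $j-1$ in position $j$. These are the Helmert contrasts. They are orthogonal, and $\|h_j\|^2=j(j-1)$. To obtain $O_n$, replace $h_1=0$ by a constant vector, normalize, and restore the time order.
\end{proof}

We measure the disagreement between the $N$ orderings by
\begin{equation}\label{eq:delta}
\delta=\frac1{NT}\sum_{n=1}^N\|C_n-\bar C\|_{\HS}^2,\qquad C_n=O_nDO_n^\top,\qquad \bar C=\frac1N\sum_{n=1}^NC_n .
\end{equation}

\begin{rmk}
Let $Q^+_{n,t}$ be the rank of $|x_{t,n}|$ in the $n$-th coordinate. The entries of $C_n$ are $3(Q^+_{n,t}/T)^2+O(1/T)$ on the diagonal and $O(1/T)$ elsewhere. Up to $O(1/T)$, the quantity $\delta$ is thus the time average of the cross-sectional variance of $3(Q^+_{n,t}/T)^2$. In the binary-spin model, $\delta=0$.
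\end{rmk}

\subsection{Main Theorem}

For $q>0$ and $0<u<1/3$, let
\[
f_q(u)=\frac qu+\int_0^1\frac{3x^2}{1-3ux^2}\,dx=\frac1u\left(q-1+\frac{\operatorname{arctanh}\sqrt{3u}}{\sqrt{3u}}\right).
\]
This function is strictly convex and diverges at both endpoints. Denote its minimizer by $u(q)$. When $N/T\to q$, set
\begin{equation}\label{eq:edge}
E_+(q)=f_q(u(q)),\qquad \gamma(q)=\Bigl(\tfrac12f_q''(u(q))\Bigr)^{1/3},\qquad
\lambda_T(r)=E_+\Bigl(\frac NT\Bigr)+\frac{\gamma(q)\,r}{T^{2/3}} .
\end{equation}

\begin{Th}\label{thm:main}
Suppose that $N/T\to q\in(0,\infty)$. There is $c=c(q)>0$ such that, for every $r\in\R$,
\begin{equation}\label{eq:main}
\limsup_{T\to\infty}\ \sup_{\P\in\mathcal P_T}\P\bigl(\lambda_1(R_N)+c\,\delta>\lambda_T(r)\bigr)\le 1-F_1(r).
\end{equation}
In the binary-spin model, $\P(\lambda_1(R_N)>\lambda_T(r))\to1-F_1(r)$.
\end{Th}

\begin{cor}\label{cor:test}
For every $r\in\R$,
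\[
\lim_{T\to\infty}\ \sup_{\P\in\mathcal P_T}\P\bigl(\lambda_1(R_N)>\lambda_T(r)\bigr)=1-F_1(r).
\]
The limit is the same if the supremum is restricted to i.i.d.\ multivariate Student observations with identity scale matrix and arbitrary degrees of freedom $\nu>0$.
\end{cor}

\begin{proof}
See Appendix \ref{app:test}.
\end{proof}

\begin{rmk}
The test that rejects when $\lambda_1(R_N)>\lambda_T(r)$ thus has asymptotic size exactly $1-F_1(r)$ over $\mathcal P_T$. It is also unaffected by increasing marginal transformations. The table compares its first-order threshold with the classical one.
\[
\begin{array}{c|ccc}
q&0.1&0.5&1\\ \hline
(1+\sqrt q)^2&1.73&2.91&4\\
E_+(q)&2.07&4.05&6.05
\end{array}
\]
The term $c\,\delta$ in \eqref{eq:main} identifies the near-extremal volatility fields. The eigenvalue $\lambda_1(R_N)$ can approach $E_+(q)$ only if $\delta$ is small, that is, only if almost all coordinates rank the dates by amplitude in almost the same way.
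\end{rmk}

\begin{rmk}
For a given sample, a conditional threshold can be simulated by flipping signs, as in \cite{HSD}, and it is typically lower. Since $\mathcal P_T$ contains the laws with deterministic absolute values, Corollary \ref{cor:test} identifies, up to $o(T^{-2/3})$, the largest value that such a conditional quantile can take on any data set satisfying (ii).
\end{rmk}

\section{Solvable Models and Beta-Copulas}\label{sec:beta}

Within scale mixtures, the binary-spin model is also extremal for the bulk. We use the setting of \cite{BBES}: $\sigma>0$ and $\xi$ are independent, $\xi$ is symmetric, and the distribution function $F$ of $\sigma\xi$ is continuous. Let $g=\sqrt3(2F-1)$ and $s(a)=\E[g(a\xi)^2]$. The limiting spectrum found in \cite{BBES} has free cumulants $q^{k-1}\E[s(\sigma)^k]$, so it is governed by the law $\mu_s$ of $s(\sigma)$. For the binary-spin model, $\mu_s$ is the law $\mu_*$ of $3U^2$, with $U$ uniform on $(0,1)$.

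\begin{proposition}\label{prop:convex}
Every $\mu_s$ is dominated by $\mu_*$ in the convex order. Conversely, let $\xi$ be any symmetric variable with a density, and let $\mu$ be a probability measure on $(0,3)$ with mean one such that
\begin{equation}\label{eq:strict}
\int(y-a)_+\,d\mu(y)<\int(y-a)_+\,d\mu_*(y),\qquad 0<a<3 .
\end{equation}
Then $\mu=\mu_s$ for some mixture variable $\sigma$.
\end{proposition}

The converse follows from recognizing $(s(\sigma),g(\sigma\xi)^2)$ as a Bass martingale with reference law that of $\log|\xi|$, in the sense of \cite{Tsch}. The existence theorem for such martingales is due to Acciaio and Marini \cite{AM}.

A model has a \emph{beta-copula} with parameter $\alpha$ if $s(\sigma)/3\sim\mathrm{Beta}(\alpha,2\alpha)$. Its $R$-transform is then hypergeometric \cite{BBES}. That paper realizes $\alpha=1/2$ and asks whether other values can be realized.

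\begin{cor}\label{cor:beta}
A scale mixture with a beta-copula of parameter $\alpha$ exists if and only if $\alpha\ge1/2$. For $\alpha>1/2$, one can take $\xi$ Gaussian.
\end{cor}

Both statements are proved in Appendix \ref{app:beta}.

\section{Isospectral Dependence Model}\label{sec:iso}

\subsection{Model and largest eigenvalue}

The proof of Theorem \ref{thm:main} uses the ranks only through Lemma \ref{lem:helmert}. Let $w:[0,1]\to[0,\infty)$ be nondecreasing and Lipschitz, with $d_*=w(1)>0$, and assume that:
\begin{enumerate}
\item[(a)] $D=\diag(d_1,\dots,d_T)$, with $0\le d_1\le\dots\le d_T\le d_*$ and $\max_j|d_j-w(j/T)|=O(1/T)$,
\item[(b)] $O_1,\dots,O_N$ are arbitrary deterministic orthogonal $T\times T$ matrices,
\item[(c)] $\eps_1,\dots,\eps_N$ are independent and uniform on $\{-1,1\}^T$.
\end{enumerate}
Consider
\[
M=\frac1T\sum_{n=1}^NO_nD^{1/2}\eps_n\eps_n^\top D^{1/2}O_n^\top,\qquad
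f_q(u)=\frac qu+\int_0^1\frac{w(x)}{1-uw(x)}\,dx .
\]
Because $w$ is Lipschitz, $f_q$ diverges at both ends of $(0,1/d_*)$. Its minimizer $u(q)$ therefore satisfies $u(q)d_*<1$. We keep the definitions \eqref{eq:delta} and \eqref{eq:edge}.

\begin{Th}\label{thm:iso}
Suppose that {\rm(a)--(c)} hold and that $N/T\to q\in(0,\infty)$. There is $c=c(q,w)>0$ such that, for every $r\in\R$,
\[
\limsup_{T\to\infty}\ \sup_{O_1,\dots,O_N}\P\bigl(\lambda_1(M)+c\,\delta>\lambda_T(r)\bigr)\le1-F_1(r).
\]
If $O_1=\dots=O_N$, then $\P(\lambda_1(M)>\lambda_T(r))\to1-F_1(r)$.
\end{Th}

\subsection{Models covered by the theorem}

The Spearman matrix corresponds to $w(x)=3x^2$. Taking permutation matrices for the $O_n$ covers, under (i)--(ii), the Gram matrices of the signed-rank scores $T^{-1/2}\sign(x_{t,n})\,w(Q^+_{n,t}/T)^{1/2}$. For $w=1$ one recovers the Mar\v{c}enko--Pastur edge.

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:iso}}\label{sec:proof}

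\subsection{Reduction to two regimes}

The matrices $R_N$ and $Z^\top Z$ have the same nonzero eigenvalues. Theorem \ref{thm:main} therefore follows from Theorem \ref{thm:iso} and Lemma \ref{lem:helmert} by conditioning on the absolute values.

Throughout this section we abbreviate
\[
q_T=N/T,\qquad u_*=u(q_T),\qquad E_*=E_+(q_T),\qquad \tr=T^{-1}\Tr,
\]
with the same normalization of the trace for matrices of any size. For $\Sigma\ge0$, let
\[
f_\Sigma(u)=\frac{q_T}{u}+\tr\Sigma(I-u\Sigma)^{-1},\qquad 0<u<\|\Sigma\|^{-1}.
\]
Denote its minimizer by $u_\Sigma$ and its minimum by $E_\Sigma$, and set
\[
\gamma_\Sigma=\bigl(f_\Sigma''(u_\Sigma)/2\bigr)^{1/3},\qquad P_\Sigma=E_\Sigma^{-1}(I-u_\Sigma\Sigma)^{-1}.
\]
We call $\Sigma$ \emph{regular} if $\|\Sigma\|$, $u_\Sigma$, $u_\Sigma^{-1}$ and $(1-u_\Sigma\|\Sigma\|)^{-1}$ stay bounded as $T\to\infty$. Lemma \ref{lem:wishart} recalls what is known for a sample covariance matrix with regular population $\Sigma$.

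By (a), $f_D-f_{q_T}$ and each of its derivatives are $O(1/T)$ on a fixed neighborhood of $u(q)$. Hence $D$ is regular, $E_D=E_*+O(1/T)$ and $\gamma_D\to\gamma(q)$. The last assertion of Theorem \ref{thm:iso} is then Lemma \ref{lem:wishart}(1).

For the upper bound, it suffices to treat an arbitrary sequence of families $(O_n)$. Passing to a subsequence, we may assume that $\delta\ge T^{-2/5}$ for all $T$, or that $\delta\le T^{-2/5}$ for all $T$. In the first case, Proposition \ref{prop:far} gives $\lambda_1(M)\le E_*-c_0\delta$ with probability tending to one, and $\delta\gg T^{-2/3}$. In the second case, Proposition \ref{prop:near} applies. The theorem follows with $c=\min(c_0/2,u(q)/4)$.

Both cases use the following inequalities. Let $\bar d_1\le\dots\le\bar d_T$ be the eigenvalues of $\bar C$, which lie in $[0,d_*]$, and let $\bar D=\diag(\bar d_1,\dots,\bar d_T)$.

\begin{lem}
For every nondecreasing sequence $(a_j)$ and every $\varphi\in C^2([0,d_*])$,
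\begin{gather}
\sum_ja_j(d_j-\bar d_j)\ge0,\label{eq:rearr}\\
\tr(D-\bar D)^2\le\delta\le2\tr D(D-\bar D),\label{eq:deltabounds}\\
|\tr\varphi(D)-\tr\varphi(\bar D)|\le\tfrac12\|\varphi''\|_\infty\,\delta .\label{eq:smooth}
\end{gather}
\end{lem}

\begin{proof}
Let $A$ have the eigenvectors of $\bar C$ and the eigenvalues $a_j$. Von Neumann's trace inequality gives $\Tr AC_n\le\sum_ja_jd_j$, and averaging over $n$ gives \eqref{eq:rearr}. Next,
\[
\delta=\tr D^2-\tr\bar D^2=\tr(D-\bar D)^2+2\tr\bar D(D-\bar D)=2\tr D(D-\bar D)-\tr(D-\bar D)^2,
\]
so \eqref{eq:deltabounds} follows from \eqref{eq:rearr}. For convex $\varphi$, the choice $a_j=\varphi'(\bar d_j)$ shows that $\tr\varphi(D)\ge\tr\varphi(\bar D)$. Applying this to $\|\varphi''\|_\infty x^2/2\pm\varphi(x)$ proves \eqref{eq:smooth}.
\end{proof}

\subsection{A trace inequality and the misaligned regime}

The hyperbolic secant law has density $1/(2\cosh(\pi x/2))$ and cumulant generating function $-\log\cos t$, whose Taylor coefficients are nonnegative. The Rademacher law has cumulant generating function $\log\cosh t$. Hence the cumulants of the first law are the absolute values of those of the second. Let $\zeta_1,\dots,\zeta_N\in\R^T$ have i.i.d.\ hyperbolic secant coordinates, and define
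\[
S_\theta=\frac1T\sum_{n=1}^ND^{1/2}\zeta_n\zeta_n^\top D^{1/2}-q_T\theta(D-\bar D),\qquad 0\le\theta\le1 .
\]

\begin{proposition}\label{prop:trace}
For all $N,T,k\ge1$ and $\theta\in[0,1]$, we have $\E\Tr M^k\le\E\Tr S_\theta^k$.
\end{proposition}

\begin{proof}
Put $A=(1-\theta)D+\theta\bar D$. For $l\ge1$, convexity gives $A_{jj}^l-\bar d_j^{\,l}\ge(1-\theta)\,l\,\bar d_j^{\,l-1}(d_j-\bar d_j)$. By \eqref{eq:rearr},
\begin{equation}\label{eq:DA}
\Tr D^m\bar D^l\le\Tr D^mA^l\qquad\text{for all integers }m,l\ge0 .
\end{equation}
Now expand
\[
T^k\Tr M^k=\sum_{n_1,\dots,n_k}\Tr\prod_{a=1}^k\bigl(O_{n_a}D^{1/2}\eps_{n_a}\eps_{n_a}^\top D^{1/2}O_{n_a}^\top\bigr)
\]
in coordinates. The $a$-th factor contains two coordinates of $\eps_{n_a}$, which we call the slots $a^-$ and $a^+$. By the moment--cumulant formula, the expectation is a sum over partitions of the $2k$ slots into blocks of even size. A block $B$ carries the cumulant of order $|B|$, and forces its slots to share the same label $n$ and the same coordinate $j_B$.

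Fix a partition. Call the factor $a$ \emph{isolated} if $\{a^-,a^+\}$ is a block. Summing over its label and coordinate turns an isolated factor into $N\bar C$. If all factors are isolated, the contribution is $N^k\Tr\bar D^k\le N^k\Tr A^k$.

Otherwise, fix the labels of the other factors and form a multigraph whose vertices are the remaining blocks. If $a$ and $a'$ are cyclically consecutive non-isolated factors, with $l'$ isolated factors between them, join the block of $a^+$ to the block of $(a')^-$ by an edge carrying the matrix $O_{n_a}^\top(N\bar C)^{l'}O_{n_{a'}}$. The vertex $B$ has degree $|B|$ and weight $d_{j_B}^{|B|/2}$. The sum over the coordinates $j_B$ factorizes over connected components.

Consider a component with $m$ edges, carrying $l$ isolated factors in total. All its degrees are even, so it has an Euler circuit. Let $U_1,\dots,U_m$ be the edge matrices along the circuit, transposed when necessary. Give each passage through a vertex its own summation index. Then force successive passages through the same vertex to have equal indices, using $\mathbf 1_{\{j=j'\}}=\E[s_js_{j'}]$ with a new Rademacher vector $s$ for each constraint. The value of the component becomes
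\[
\E\Tr\bigl(J_1DU_1\,J_2DU_2\cdots J_mDU_m\bigr),
\]
where the $J_i$ are random diagonal sign matrices. By Lemma \ref{lem:horn} and \eqref{eq:DA}, its absolute value is at most $N^l\Tr D^mA^l$. Related bounds for graph sums appear in \cite{MS}.

Finally, apply the same expansion to $TS_\theta=\sum_n(D^{1/2}\zeta_n\zeta_n^\top D^{1/2}+A-D)$, grouping the deterministic term with the isolated factors. An isolated factor now equals $ND+N(A-D)=NA$. All matrices are diagonal, so each component equals exactly $N^l\Tr D^mA^l$. The admissible labels are the same as before, and the cumulants are replaced by their absolute values. The inequality therefore holds term by term.
\end{proof}

\begin{proposition}\label{prop:far}
There is $c_0=c_0(q,w)>0$ such that, if $\delta\ge T^{-2/5}$, then $\P(\lambda_1(M)>E_*-c_0\delta)\to0$.
\end{proposition}

\begin{proof}
Let $\beta>0$ be a small constant depending only on $q$ and $w$. Set
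\[
\lambda=E_*-\beta\delta/8,\qquad \theta=\beta\lambda/q_T,\qquad \Sigma=D\bigl(I+\beta(D-\bar D)\bigr)^{-1}.
\]
Since $\delta\le d_*^2$, we may assume that $\lambda\ge E_*/2$, $\theta\le1$ and $\beta d_*\le1/2$. Conjugation by $(I+\beta(D-\bar D))^{-1/2}$ shows that
\begin{equation}\label{eq:conj}
\lambda_1(S_\theta)\le\lambda\iff\lambda_1\Bigl(\frac1T\sum_n\Sigma^{1/2}\zeta_n\zeta_n^\top\Sigma^{1/2}\Bigr)\le\lambda .
\end{equation}
We have $\|\Sigma-D\|=O(\beta)$, so $u_\Sigma=u_*+O(\beta+1/T)$ and $\Sigma$ is regular for small $\beta$. Taylor expansion gives
\begin{align*}
E_\Sigma\le f_\Sigma(u_*)&=\frac{q_T}{u_*}+\frac1T\sum_j\frac{d_j}{1-u_*d_j+\beta(d_j-\bar d_j)}\\
&\le f_D(u_*)-\frac\beta T\sum_j\frac{d_j(d_j-\bar d_j)}{(1-u_*d_j)^2}+C\beta^2\tr(D-\bar D)^2 .
\end{align*}
The sequence $d_j((1-u_*d_j)^{-2}-1)$ is nondecreasing. By \eqref{eq:rearr} and \eqref{eq:deltabounds}, the right side is at most $f_D(u_*)-\beta\delta/2+C\beta^2\delta$. For small $\beta$, we obtain $E_\Sigma\le\lambda-\beta\delta/8+O(1/T)$. Lemma \ref{lem:wishart}(1) and \eqref{eq:conj} now imply that the median of $\lambda_1(S_\theta)$ is at most $\lambda$ for large $T$.

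The variable $\Lambda=(\lambda_1(S_\theta)+\beta\lambda d_*)^{1/2}$ is the operator norm of the block matrix
\[
\Bigl[\,T^{-1/2}D^{1/2}(\zeta_1,\dots,\zeta_N),\ \ \bigl(\beta\lambda(d_*I-D+\bar D)\bigr)^{1/2}\Bigr].
\]
It is a $\sqrt{d_*/T}$-Lipschitz function of $(\zeta_n)$. Let $X$ be its distance to its median. Since $S_\theta\ge-\lambda I$, we have $\|S_\theta\|\le\lambda+CX+X^2\le\lambda e^{C'X}$. By Lemma \ref{lem:conc}(1), there is $c'>0$ such that $\E\|S_\theta\|^k\le C\lambda^k$ for $k=\lfloor c'\sqrt T\rfloor$. Proposition \ref{prop:trace} and Markov's inequality give
\[
\P\Bigl(\lambda_1(M)>\lambda+\frac{\beta\delta}{16}\Bigr)\le CT\Bigl(1+\frac{\beta\delta}{16\lambda}\Bigr)^{-k}\longrightarrow0,
\]
because $\delta\sqrt T\ge T^{1/10}$. Take $c_0=\beta/16$.
\end{proof}

\subsection{Lifting in the nearly aligned regime}

When $\delta$ is small, some rows may still be completely misaligned. We enlarge the matrix so that the following comparison applies. It is proved in Section \ref{sec:comp}.

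\begin{proposition}\label{prop:comp}
Fix $K\ge1$. Let $B_1,\dots,B_N$ be real $2T\times2T$ matrices with $\|B_n\|\le K$, and put $\Gamma_n=B_nB_n^\top$. Suppose that $\Sigma=N^{-1}\sum_n\Gamma_n$ is regular, and that there are a real symmetric matrix $P$ and a number $\ell\le1-1/K$ such that
\[
\|P-P_\Sigma\|\le T^{-1/3},\qquad \tr\Gamma_nP=\ell\ \text{ for all }n,\qquad \frac1N\sum_n\tr(\Gamma_n-\Sigma)^2\le KT^{-2/5}.
\]
Let $M'=T^{-1}\sum_nB_n\eps_n'\eps_n'^\top B_n^\top$, with $\eps'_n$ independent and uniform on $\{-1,1\}^{2T}$. Then, for every $r\in\R$,
\[
\liminf_{T\to\infty}\P\bigl(\lambda_1(M')\le E_\Sigma+\gamma_\Sigma\,r\,T^{-2/3}\bigr)\ge F_1(r).
\]
\end{proposition}

\begin{proposition}\label{prop:near}
If $\delta\le T^{-2/5}$, then $\liminf_{T\to\infty}\P\bigl(\lambda_1(M)+u_*\delta/2\le\lambda_T(r)\bigr)\ge F_1(r)$.
\end{proposition}

\begin{proof}
Define
\[
\Pi=(I-u_*\bar C)^{-1},\qquad L=\tr D(I-u_*D)^{-1}-\frac{u_*\delta}2,\qquad \tau_n=L-\tr C_n\Pi .
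\]
We first show that $\tau_n\ge0$. Von Neumann's inequality gives $\tr C_n\Pi\le\tr D(I-u_*\bar D)^{-1}$. Moreover, by \eqref{eq:rearr} and \eqref{eq:deltabounds},
\begin{align*}
\tr D(I-u_*D)^{-1}-\tr D(I-u_*\bar D)^{-1}&=\frac{u_*}T\sum_j\frac{d_j(d_j-\bar d_j)}{(1-u_*d_j)(1-u_*\bar d_j)}\\
&\ge u_*\tr D(D-\bar D)\ge\frac{u_*\delta}2 .
\end{align*}
Thus $0\le\tau_n\le L$, and we may set
\[
B_n=O_nD^{1/2}\oplus\sqrt{\tau_n}\,I_T,\qquad P=E_*^{-1}(\Pi\oplus I_T).
\]
Extend each $\eps_n$ to $\eps_n'$ by adding $T$ independent signs. Then $M$ is a principal submatrix of $M'$, so $\lambda_1(M)\le\lambda_1(M')$.

We check the hypotheses of Proposition \ref{prop:comp}. By construction, $\tr\Gamma_nP=L/E_*$ for every $n$. This is bounded away from one because $L=E_*-q_T/u_*+o(1)$. Let $\bar\tau$ be the average of the $\tau_n$, so that $\Sigma=\bar C\oplus\bar\tau I_T$. Since $\tau_n-\bar\tau=\tr(\bar C-C_n)\Pi$, the Cauchy--Schwarz inequality gives
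\[
\frac1N\sum_n\tr(\Gamma_n-\Sigma)^2\le(1+\|\Pi\|^2)\,\delta .
\]
By \eqref{eq:smooth} with $\varphi(x)=x/(1-u_*x)$, we have $\bar\tau=O(\delta)$. By \eqref{eq:smooth} again, $f_\Sigma-f_{q_T}$ and its first three derivatives are $O(T^{-2/5})$ on a fixed neighborhood of $u(q)$. It follows that $u_\Sigma=u_*+O(T^{-2/5})$, that $\Sigma$ is regular, and that $\gamma_\Sigma\to\gamma(q)$. Finally,
\[
f_\Sigma(u_*)=\frac{q_T}{u_*}+\tr\bar C\Pi+\frac{\bar\tau}{1-u_*\bar\tau}=\frac{q_T}{u_*}+L+O(\delta^2),
\]
and $E_\Sigma=f_\Sigma(u_*)+O(|u_\Sigma-u_*|^2)$. Therefore
\[
E_\Sigma=E_*-\frac{u_*\delta}2+O(T^{-4/5}),\qquad \|P-P_\Sigma\|=O(T^{-2/5}).
\]
Apply Proposition \ref{prop:comp} at any $r'<r$, and let $r'\uparrow r$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:comp}}\label{sec:comp}

We compare $M'$ with a Wishart matrix by a Green function comparison \cite{EYY}. No local law is assumed for the intermediate ensembles. Instead, the required resolvent bounds are built into the test function, in the spirit of the cutoffs of \cite{TV} and the self-consistent comparison of \cite{KY}.

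We write $a\lesssim b$ if $|a|\le(\log T)^Cb$ for some constant $C$ and all large $T$. High probability means probability $1-O(T^{-A})$ for every $A$. Put
\[
\kappa=\tfrac1{100},\qquad \eta=T^{-2/3-\kappa},\qquad \omega=T^{-1/3+2\kappa},\qquad x=E_\Sigma+\gamma_\Sigma\,r\,T^{-2/3},
\]
and $z_1=x+i\eta$, $z_2=x+2i\eta$. Note that $(T\eta)^{-1}\le\omega$ and $T^{-1}\le\omega^3$.

\medskip\noindent\emph{Step 1: the averaging scheme and the test function.}
Starting from $(\Gamma_n)$, repeat the following operation. Choose a pair $n\neq m$ maximizing $\tr(\Gamma_n-\Gamma_m)^2$, record $\Delta=(\Gamma_n-\Gamma_m)/2$, and replace both matrices by their average. The mean $\Sigma$ is preserved, and all matrices remain in the convex hull of the original ones. In particular,
\begin{equation}\label{eq:balance}
\tr\Delta P=0\quad\text{at every step.}
\end{equation}
Each step decreases $\mathcal E=\sum_n\tr(\Gamma_n-\Sigma)^2=(2N)^{-1}\sum_{n,m}\tr(\Gamma_n-\Gamma_m)^2$ by $2\tr\Delta^2\ge\mathcal E/N$. We stop after $\lceil N\log^2T\rceil$ steps. At that point $\mathcal E$ is smaller than any negative power of $T$, and
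\begin{equation}\label{eq:energy}
\sum_{\text{steps}}\tr\Delta^2\le CT^{3/5}.
\end{equation}
Let $V\subset\R^{2T}$ consist of the standard basis, the columns of all the $B_n$, and an orthonormal eigenbasis of each $\Delta$. This is a deterministic set of at most $T^3$ vectors of norm at most $K$.

For a real $2T\times N$ matrix $Y=(y_1,\dots,y_N)$, let $G(z)=(z-YY^\top)^{-1}$. Let $(X_\alpha)_{\alpha\in\mathcal I}$ list the real and imaginary parts of
\[
\omega^{-1}v^\top(G(z)-P)v',\qquad v,v'\in V,\quad z\in\{z_1,z_2\}.
\]
Let $\psi(\lambda)=\pi^{-1}\bigl(2\arg(z_1-\lambda)-\arg(z_2-\lambda)\bigr)$, with arguments in $(0,\pi)$. We have
\[
\psi'(\lambda)=\frac{6\eta^3}{\pi\,|z_1-\lambda|^2\,|z_2-\lambda|^2}.
\]
Thus $\psi$ increases from $0$ to $1$, $\psi(x)=1/2$, and $\psi(\lambda)\le\eta^3/(x-\lambda)^3$ for $\lambda<x$. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Define
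\[
\Theta=\frac1{|\mathcal I|}\sum_\alpha\cosh X_\alpha,\qquad \cN=\Tr\psi(YY^\top),\qquad \Phi(Y)=\chi(\Theta+4\cN).
\]
Since $\Theta\ge1$,
\begin{equation}\label{eq:Phi}
\Phi(Y)\le\mathbf 1_{\{\lambda_1(YY^\top)\le x\}}.
\end{equation}

Derivatives are computed with the linearization
\[
\cG=\begin{pmatrix}zI&Y\\Y^\top&I\end{pmatrix}^{-1},\qquad
\cG_{vv'}=v^\top Gv',\quad \cG_{vn}=-v^\top Gy_n,\quad \cG_{nm}=\mathbf 1_{\{n=m\}}+y_n^\top Gy_m .
\]
We call $v,v'$ \emph{vector indices} and $n,m$ \emph{column indices}. If $\partial$ is the derivative with respect to $y_n$ in the direction $v$, then for any indices $a,b$,
\begin{equation}\label{eq:rules}
\partial\cG_{ab}=-\cG_{av}\cG_{nb}-\cG_{an}\cG_{vb},\qquad \partial\log\det(z-YY^\top)=2\cG_{vn}.
\end{equation}
The second formula applies to $\cN$, which is a real linear combination of the imaginary parts of two log-determinants.

By the chain rule, a fourth derivative of $\Phi$ is a sum of boundedly many expressions
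\begin{equation}\label{eq:chain}
\sum_{\alpha_1,\dots,\alpha_k}c_{\alpha_1,\dots,\alpha_k}\,\mathcal D_{\alpha_1,\dots,\alpha_k},\qquad
|c_{\alpha_1,\dots,\alpha_k}|\le C\,\mathbf 1_{\{\Theta\le3\}}\prod_{a=1}^k\frac{\cosh X_{\alpha_a}}{|\mathcal I|},
\end{equation}
with $0\le k\le4$. Here $\mathcal D$ is a product of derivatives of $\cN,X_{\alpha_1},\dots,X_{\alpha_k}$, each of order at least one, among which the four differentiations are distributed. The coefficients do not depend on the directions of differentiation, and their absolute values have bounded sum. The derivatives of $\Phi$ are bounded by polynomials in $T$ and $\|Y\|$. Complements of high probability events therefore contribute less than any negative power of $T$ below, and we omit them.

\medskip\noindent\emph{Step 2: resolvent bounds on $\{\Theta\le3\}$.}
We use two types of laws for $Y$, both with independent columns:
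\begin{enumerate}
\item[(A)] $y_n=T^{-1/2}B_n\eps_n'$, where the coordinates of $\eps_n'$ are i.i.d., each standard Gaussian with probability $t$ and Rademacher with probability $1-t$;
\item[(B)] $y_n$ is centered Gaussian, and $T\,\E y_ny_n^\top$ is in the convex hull of the original $\Gamma_1,\dots,\Gamma_N$.
\end{enumerate}
In case (A), an \emph{$n$-modification} of $Y$ is obtained by replacing one coordinate of $\eps'_n$ by a number in $[-\log T,\log T]$.

We claim that the following holds with high probability, uniformly over these laws. If $\Theta(Y)\le3$, then for $z\in\{z_1,z_2\}$, $v,v'\in V$ and $n\ne m$,
\begin{equation}\label{eq:good}
|\cG_{vv'}-v^\top Pv'|+|\cG_{vn}|+\Bigl|\cG_{nn}-\frac1{1-\ell}\Bigr|\lesssim\omega,\qquad \cG_{nm}\lesssim\omega .
\end{equation}
Moreover, whatever the value of $\Theta(Y)$, the first bound holds for the index $n$ at every $n$-modification $Y'$ with $\Theta(Y')\le3$.

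Fix $n$. Let $G^\circ$ be the resolvent with column $n$ removed, and let $\Gamma=T\,\E y_ny_n^\top$. By Lemma \ref{lem:conc}(2), with high probability the vector $y=y_n$ satisfies
\begin{equation}\label{eq:LD}
y^\top G^\circ y-\tr\Gamma G^\circ\lesssim T^{-1}\|G^\circ\|_{\HS},\qquad v^\top G^\circ y\lesssim T^{-1/2}\|G^\circ v\|
\end{equation}
for all $v\in V\cup\{y_m:m\ne n\}$. In case (A), all coordinates of $\eps_n'$ are also at most $\log T$ in absolute value, with high probability. A modification then adds to $y$ a multiple $\lesssim T^{-1/2}$ of a vector of $V$, so \eqref{eq:LD} holds for all modified $y$ as well. The rest of the argument is deterministic.

If $\Theta\le3$, then $|X_\alpha|\le\log(6|\mathcal I|)$, which is the bound on $\cG_{vv'}$. As $V$ contains the standard basis and the columns of the $B_m$, this gives $\Im\tr G\lesssim\omega$ and $\tr\Gamma G-\ell\lesssim\omega$. The matrix $G-G^\circ$ has rank at most one and norm at most $2/\eta$, so both estimates also hold for $G^\circ$. Consequently,
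\[
T^{-2}\|G^\circ\|_{\HS}^2=\frac{|\Im\tr G^\circ|}{T\Im z}\lesssim\omega^2 .
\]
We now use the rank-one formulas
\[
\cG_{nn}=\frac1{1-y^\top G^\circ y},\qquad \cG_{vn}=-\cG_{nn}\,v^\top G^\circ y,\qquad G=G^\circ+\cG_{nn}\,G^\circ yy^\top G^\circ .
\]
The first one and \eqref{eq:LD} give the bound on $\cG_{nn}$. The third one, \eqref{eq:LD} and the identity $\|G^\circ v\|^2=|\Im v^\top G^\circ v|/\Im z$ give
\[
|v^\top G^\circ y|^2\lesssim\omega\bigl(|\Im v^\top Gv|+|v^\top G^\circ y|^2\bigr).
\]
The last term can be absorbed on the left, so $|\cG_{vn}|^2\lesssim\omega\,|\Im v^\top Gv|$. For $v\in V$ this is $\lesssim\omega^2$. For the unmodified matrix, take also $v=y_m$ and use $\Im y_m^\top Gy_m=\Im\cG_{mm}\lesssim\omega$. This proves the claim.

\medskip\noindent\emph{Step 3: from signs to Gaussians.}
Consider the laws (A), which form the Bernoulli interpolation of \cite{KY}. Let $\partial_{n,i}$ be the derivative with respect to $y_n$ in the direction of the $i$-th column $b_i$ of $B_n$. The Rademacher and Gaussian laws share three moments, so Taylor's formula gives
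\begin{equation}\label{eq:lind}
\frac d{dt}\E\Phi(Y)\lesssim T^{-2}\sum_{n,i}\E\sup_{Y'}|\partial_{n,i}^4\Phi(Y')|,
\end{equation}
where $Y'$ runs over the $n$-modifications of the coordinate $i$. Only those with $\Theta(Y')\le3$ contribute.

For such $Y'$, the entries of $\cG(Y')$ indexed by $V\cup\{n\}$ are bounded, by \eqref{eq:good}. The resolvent identity then shows that they differ from those of $\cG(Y)$ by $\lesssim T^{-1/2}$. Hence $X_\alpha(Y')-X_\alpha(Y)=o(1)$ uniformly, and the coefficients in \eqref{eq:chain} at $Y'$ are at most
\[
C\,\mathbf 1_{\{\Theta(Y)\le6\}}\prod_a\frac{\cosh X_{\alpha_a}(Y)}{|\mathcal I|}.
\]
These bounds do not depend on $i$ or $Y'$, and they have bounded sum.

Fix $\alpha_1,\dots,\alpha_k$. Let $a_i=\omega+\sum_v|v^\top Pb_i|$, where $v$ runs over the at most eight vectors defining $X_{\alpha_1},\dots,X_{\alpha_k}$. We have $a_i\le C$ and $\sum_i|v^\top Pb_i|^2=\|B_n^\top Pv\|^2\le C$. By \eqref{eq:rules} and \eqref{eq:good}, for $1\le j\le4$,
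\[
\partial_{n,i}^j\cN\lesssim\omega,\qquad \partial_{n,i}X_{\alpha_a}\lesssim a_i,\qquad \partial_{n,i}^jX_{\alpha_a}\lesssim a_i^2/\omega .
\]
For the first bound, note that a derivative of $\log\det$ is a real polynomial in entries that lie within $\lesssim\omega$ of bounded real numbers. For the other two, each monomial in a derivative of $\cG_{vv'}$ contains $v$ and $v'$ in two different entries, both $\lesssim a_i$. In a first derivative, one of these entries is $\lesssim\omega$.

At most two factors of $\mathcal D$ have order two or more. Therefore
\[
\frac1T\sum_i\sup_{Y'}|\mathcal D|\lesssim\frac1T\sum_i\Bigl(a_i+\frac{a_i^2}\omega+\frac{a_i^4}{\omega^2}\Bigr)\lesssim\omega+\frac1{T\omega^2}\lesssim\omega .
\]
By \eqref{eq:lind}, replacing all signs by Gaussians changes $\E\Phi$ by $\lesssim\omega$.

\medskip\noindent\emph{Step 4: averaging two covariances.}
Consider one step of the scheme, acting on $n$ and $m$, and let $\Gamma$ be the average of the two matrices. For $t\in[-1,1]$, let $H(t)=\E\Phi(Y)$ for Gaussian columns, where $y_n$ and $y_m$ have covariances $(\Gamma+t\Delta)/T$ and $(\Gamma-t\Delta)/T$, and the other columns keep their current covariances. Exchanging $y_n$ and $y_m$ shows that $H$ is even. Hence $|H(1)-H(0)|\le\sup|H''|$.

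Write $\Delta=\sum_i\mu_ie_ie_i^\top$ with orthonormal $e_i\in V$, and now let $\partial_{n,i}$ be the derivative with respect to $y_n$ in the direction $e_i$. The Gaussian interpolation formula gives
\begin{equation}\label{eq:heat}
H''(t)=\frac1{4T^2}\sum_{i,j}\mu_i\mu_j\,\E\bigl(\partial_{n,i}^2-\partial_{m,i}^2\bigr)\bigl(\partial_{n,j}^2-\partial_{m,j}^2\bigr)\Phi(Y).
\end{equation}
Put $\rho=(\tr\Delta^2)^{1/2}+(T\omega^2)^{-1}$. We have $|\mu_i|\le K^2$, and $\sum_i|e_i^\top Pv|^2\le C$ for $v\in V$. Thus \eqref{eq:good} and the Cauchy--Schwarz inequality give, uniformly in $a,b\in V\cup\{n,m\}$,
\begin{equation}\label{eq:abs}
\frac1T\sum_i|\mu_i|\lesssim\rho,\qquad \frac1T\sum_i|\mu_i\,\cG_{e_ia}|\lesssim\omega\rho,\qquad \frac1T\sum_i|\mu_i\,\cG_{e_ia}\cG_{e_ib}|\lesssim\omega^2\rho .
\end{equation}
The diagonal entries $\cG_{e_ie_i}$ are of order one. This is where the lifting is used: by \eqref{eq:balance},
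\begin{equation}\label{eq:signed}
\frac1T\sum_i\mu_i\,\cG_{e_ie_i}=\frac1T\sum_i\mu_i\,e_i^\top(G-P)e_i\lesssim\omega\rho .
\end{equation}

Expand \eqref{eq:heat} by \eqref{eq:chain} and \eqref{eq:rules}. Up to a power of $\omega^{-1}$, each $\mathcal D$ is a bounded linear combination of monomials in entries of $\cG(z_1)$, $\cG(z_2)$ and their conjugates. Each of the symbols $e_i$ and $e_j$ occurs exactly twice in a monomial. Call an entry \emph{small} if it has at least one vector index. The other entries are bounded, by \eqref{eq:good}.

We claim that a monomial with $s$ small entries, summed against $T^{-2}\mu_i\mu_j$, is $\lesssim\omega^s\rho^2$. A small entry containing neither $e_i$ nor $e_j$ has one column index, so it is $\lesssim\omega$. If the monomial contains $\cG_{e_ie_i}$ or $\cG_{e_je_j}$, perform the corresponding sums first, using \eqref{eq:signed}. Then take absolute values and perform the remaining sums one after the other, using \eqref{eq:abs}. Each sum yields one factor $\rho$, and one factor $\omega$ for each entry that it removes. This proves the claim.

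It remains to count. A derivative of $\cN$ has at least one small entry per monomial. A derivative of $X_\alpha$ has at least two, and a prefactor $\omega^{-1}$. Each factor of $\mathcal D$ thus contributes at least one net power of $\omega$, which gives $\omega^2$ if there are two factors or more. If there is a single factor, it is a fourth derivative. For $\cN$ it has four vector indices, hence at least two small entries. For $X_\alpha$ it has six vector indices, hence at least three small entries. The net power is again at least $\omega^2$, and we conclude that $H''(t)\lesssim\omega^2\rho^2$.

By \eqref{eq:energy}, the whole scheme changes $\E\Phi$ by
\[
\lesssim\omega^2T^{3/5}+\frac1{T\omega^2}\lesssim T^{-1/15+4\kappa},
\]
which tends to zero.

\medskip\noindent\emph{Step 5: the Wishart endpoint.}
The final covariance matrices, and hence their square roots, differ from $\Sigma$ and $\Sigma^{1/2}$ by less than any negative power of $T$. Replacing them by $\Sigma$ changes $\E\Phi$ by $o(1)$. Let $W=YY^\top$, where $Y$ has i.i.d.\ Gaussian columns with covariance $\Sigma/T$. By \eqref{eq:Phi} and Steps 3 and 4,
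\[
\P(\lambda_1(M')\le x)\ge\E\Phi(Y)-o(1).
\]
By Lemma \ref{lem:wishart}(2), with high probability $\max_\alpha|X_\alpha|\le CT^{-\kappa/2}$. In that case $\Theta=1+o(1)$ and $\eta\,|\Im\Tr G(z_1)|\le CT^{\kappa/2}$. Fix $h>0$. If in addition $\lambda_1(W)\le x-\gamma_\Sigma hT^{-2/3}$, then
\[
\cN\le\sum_j\frac{\eta^3}{(x-\lambda_j(W))^3}\le\frac{CT^{-\kappa}}h\,\eta\,|\Im\Tr G(z_1)|=o(1),
\]
so $\Phi(Y)=1$. Lemma \ref{lem:wishart}(1) gives $\liminf\E\Phi(Y)\ge F_1(r-h)$. Letting $h\downarrow0$ completes the proof. \qed

\section{Appendix}

\subsection{Proof of Corollary \ref{cor:test}}\label{app:test}

The first statement is immediate from Theorem \ref{thm:main}. For the second, write Student observations as $x_{t,n}=\sigma_t\xi_{t,n}$, with $\xi_{t,n}$ standard Gaussian and $\nu/\sigma_t^2\sim\chi^2_\nu$. As $\nu\downarrow0$, the variable $\nu\log\sigma_t$ converges in law to an exponential variable, while $\nu\log|\xi_{t,n}|\to0$. For fixed $N$ and $T$, the probability that all coordinates order their absolute values in the same way therefore tends to one. Choose $\nu=\nu_T$ so that it exceeds $1-1/T$. Conditionally on this event, Lemma \ref{lem:helmert} shows that $R_N$ has the same law as in the binary-spin model. \qed

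\subsection{Proofs of Proposition \ref{prop:convex} and Corollary \ref{cor:beta}}\label{app:beta}

The variable $g(\sigma\xi)^2$ has law $\mu_*$, and $s(\sigma)=\E[g(\sigma\xi)^2\mid\sigma]$. Jensen's inequality gives the convex order.

For the converse, \eqref{eq:strict} shows that the pair $(\mu,\mu_*)$ satisfies the hypotheses of Lemma \ref{lem:bass}. Apply that lemma with $\zeta=\log|\xi|$, and put $\sigma=e^X$, with $X$ independent of $\xi$. The quantile function of $\mu_*$ is $u\mapsto3u^2$, and $\P(X+\zeta\le\log y)=2F(y)-1$ for $y>0$. Hence $\mathsf T(\log|y|)=g(y)^2$, and $s(\sigma)=\E[\mathsf T(X+\zeta)\mid X]$ has law $\mu$.

For the corollary, three times a $\mathrm{Beta}(\alpha,2\alpha)$ variable has variance $2/(3\alpha+1)$, and $\mu_*$ is the case $\alpha=1/2$. The convex order therefore forces $\alpha\ge1/2$.

Now let $\alpha>1/2$, and let $p_\alpha$ be the $\mathrm{Beta}(\alpha,2\alpha)$ density. The ratio $p_\alpha/p_{1/2}$ is proportional to $x^{\alpha-1/2}(1-x)^{2\alpha-1}$, which is strictly log-concave and vanishes at $0$ and $1$. So $p_{1/2}-p_\alpha$ has the sign pattern $+,-,+$. It is the second derivative of
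\[
a\longmapsto\int_0^1(y-a)_+\,(p_{1/2}-p_\alpha)(y)\,dy .
\]
This function and its first derivative vanish at $0$ and at $1$, because the two laws have equal mass and equal mean. It is therefore positive on $(0,1)$, which is \eqref{eq:strict} after rescaling. \qed

\subsection{Useful Lemmas}

Regularity in the sense of Section \ref{sec:proof} implies the edge regularity of \cite[Definition 2.6]{FJ}. By \cite[Proposition 2.7]{FJ}, it also implies that of \cite[Definition 2.7]{KY}. The equation $f_\Sigma'(u_\Sigma)=0$ bounds $\tr\Sigma^2$ from below, so the spectrum of $\Sigma$ does not concentrate at zero. Part (1) below is then \cite[Theorems 2.9 and 2.11]{FJ}, which extend \cite{LS}. Part (2) is \cite[Theorem 3.14]{KY}, combined with the square-root behavior of the Stieltjes transform at a regular edge. We use the numbering of the arXiv versions and rescale from $1/N$ to $1/T$.

\begin{lem}\label{lem:wishart}
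Let $N/T\to q\in(0,\infty)$ and $T\le p\le2T$, and let $\Sigma$ be a regular $p\times p$ matrix. Let $\Xi$ be a $p\times N$ matrix with i.i.d.\ entries of a fixed law with mean zero, variance one and all moments finite. Assume that $\Sigma$ is diagonal or that $\Xi$ is Gaussian, and put $W=T^{-1}\Sigma^{1/2}\Xi\Xi^\top\Sigma^{1/2}$.
\begin{enumerate}
\item For every $r$, $\P(\lambda_1(W)\le E_\Sigma+\gamma_\Sigma\,r\,T^{-2/3})\to F_1(r)$.
\item Let $0<\kappa<1/10$, $|z-E_\Sigma|\le CT^{-2/3}$ and $\Im z\ge T^{-2/3-\kappa}$. Uniformly over deterministic unit vectors $v,v'$, with high probability,
\[
\bigl|v^\top\bigl((z-W)^{-1}-P_\Sigma\bigr)v'\bigr|\le T^{-1/3+3\kappa/2}.
\]
\end{enumerate}
\end{lem}

\begin{lem}[{\cite[Section 3.3]{HJ}}]\label{lem:horn}
For square matrices $A_1,\dots,A_k$ with ordered singular values $s_j(A_i)$, we have $|\Tr A_1\cdots A_k|\le\sum_j\prod_is_j(A_i)$.
\end{lem}

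\begin{lem}\label{lem:conc}
\leavevmode
\begin{enumerate}
\item {\rm(Concentration from the Poincar\'e inequality \cite{Led})} If $\Lambda$ is an $L$-Lipschitz function of i.i.d.\ variables with a log-concave density on $\R$, such as the hyperbolic secant density, then $\P(|\Lambda-\operatorname{med}\Lambda|>tL)\le Ce^{-ct}$. The constants depend only on the density.
\item {\rm(Hanson--Wright and Hoeffding inequalities \cite{RV})} If $\eps$ has independent, centered, uniformly subgaussian coordinates of variance one, then for deterministic $A$ and $v$, and $t\ge1$,
\[
\P\bigl(|\eps^\top A\eps-\Tr A|>t\|A\|_{\HS}\bigr)+\P\bigl(|v^\top\eps|>t\|v\|\bigr)\le Ce^{-ct}.
\]
\end{enumerate}
\end{lem}

\begin{lem}[{\cite[Theorem 1.1(i)]{AM}}]\label{lem:bass}
Let $\mu$ and $\nu$ be integrable laws on $\R$, with $\mu$ dominated by $\nu$ in the convex order. Assume that $\{a:\int(y-a)_+\,d\mu<\int(y-a)_+\,d\nu\}$ is an interval of full $\mu$-measure. Let $\zeta$ be a real variable with a density. Then there is a real variable $X$, independent of $\zeta$, such that $\E[\mathsf T(X+\zeta)\mid X]$ has law $\mu$. Here $\mathsf T$ is the quantile function of $\nu$ composed with the distribution function of $X+\zeta$.
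\end{lem}

\end{document}
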